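# A Polynomial-in-the-horizon Lower Bound for On-policy Value Prediction by Loss Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient temporal-difference (GTD) learning was meant to turn value prediction into stochastic gradient descent, but what it solves is a saddle-point problem. We prove that minimization cannot replace the saddle point at comparable size. We consider randomized learners that globally minimize an adaptively chosen sequence of expected losses of a single transition, each over a finite set of parameter values. The losses are otherwise arbitrary. With $n$ features and horizon $H=1/(1-\gamma)\ge2$, such a learner must fit $\Omega(n\min\{n,H^{1/300}\})$ bits in total, in the worst case, to find the weights to constant accuracy. This holds for finite ergodic processes with on-policy data, isotropic features and an exactly linear value function. Up to a logarithmic factor, $n\min\{n,H\}$ bits suffice, so the dependence on the horizon is polynomial, although we do not determine the exponent. The min–max objective behind GTD needs only $O(n\log H)$ bits. The proof rests on a new lower bound for partitions of a matrix space into convex sets.

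## 1 Loss-minimizing methods

Most of supervised learning follows one recipe: write down a loss on single examples and minimize its expectation. Learning values from single transitions has never fitted this recipe. The expected update of TD(0) (Sutton 1988) is in general not a gradient (Barnard 1993), and off-policy it can diverge (Baird 1995). The squared TD error is a loss in the required sense, but its minimizer is biased.

Sutton, Szepesvári and Maei (2008) obtained a stable $O(n)$ algorithm, GTD, from the squared norm of the expected TD update. The gradient of this objective is a product of two expectations, one of which they store. Storing the matrix factor takes $n^2$ numbers. Storing the vector factor takes $n$, and gives what was later recognized as gradient descent–ascent (Liu et al. 2015). A third approach, used in fitted value iteration and with target networks, is to freeze a target, regress on it, and repeat.

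Each approach gives something up. The first needs quadratically many parameters, the second is no longer a minimization, and the third needs more fits as the horizon grows. It is natural to suspect that the right loss has simply not been found. It might use auxiliary weights, a deep parameterization, random projections, or terms weighted on very different scales.

In this paper we show that no such loss exists. Any learner that works by minimizing expected single-transition losses over finite parameter sets must fit $\Omega(n\min\{n,H^{1/300}\})$ bits in total. Once $H$ is a sufficiently large polynomial in $n$, this is the size of an $n\times n$ model, up to a logarithmic factor. Three features of the result matter.

1. **The losses are unrestricted.** They need not be smooth, convex or well conditioned. Each may depend on all earlier fits and on random choices.
2. **The problems are benign.** The data are on-policy, the features are isotropic, and the value function is exactly linear. TD(0) converges to it with $n$ weights.
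3. **The accuracy is constant, and $n$ and $H$ are unrelated.** In particular, the bound applies when the horizon is fixed and the number of features grows.

Thus the price of pure minimization is already paid on-policy, before off-policy instability arises.

## 2 Problems and learners

We use the i.i.d. formulation of policy evaluation. A sample is a triple $(\phi,r,\phi')=(\phi(s),r,\phi(s'))$ with $\phi(s)\in\mathbb R^n$. The TD error is $\delta=r+\gamma\theta^\top\phi'-\theta^\top\phi$, and the TD solution $\theta^*$ satisfies

$$A\theta^*=b,\qquad A=n\,\mathbb E[\phi(\phi-\gamma\phi')^\top],\qquad b=n\,\mathbb E[r\phi].\tag{1}$$

The factor $n$ is a normalization. Let $H=1/(1-\gamma)\ge2$. We call a problem *benign* if:

- the state chain is finite, irreducible and aperiodic, and $s$ is drawn from its stationary distribution;
- $\|\phi(s)\|\le2$, $\mathbb E[\phi\phi^\top]=I/n$ and $|r|\le1$;
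- $\mathbb E[r\mid s]$ and $\mathbb E[\phi'\mid s]$ are linear functions of $\phi(s)$;
- $\|\theta^*\|\le1$.

The value function of a benign problem is exactly $\theta^{*\top}\phi(s)$. By stationarity and the Cauchy–Schwarz inequality, $B=n\mathbb E[\phi\phi'^\top]$ has operator norm at most one. Hence the singular values of $A=I-\gamma B$ lie in $[1/H,2]$.

A *loss-minimizing learner* is a finite rooted tree. Each internal node has a finite set $W$ of children, its parameter values, and an arbitrary real-valued loss $\ell(w;\phi,r,\phi')$ for $w\in W$. On a given problem, the learner moves to the child that minimizes $\mathbb E[\ell(w;\phi,r,\phi')]$, with ties broken in a fixed order. Each leaf carries an output $\hat\theta\in\mathbb R^n$. Exact expectations, global minimization and the computation of $\hat\theta$ are all free.

The *size* of the learner is the base-two logarithm of its number of leaves. For a single loss, this is the number of bits in the parameters. For several losses, it is at most the worst-case total number of bits fitted, including fits that are later discarded. A *randomized* learner draws its tree independently of the problem, and its size is the largest size that it can draw.

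A learner is *accurate* if, on every benign problem with the given $n$ and $\gamma$, it achieves $\|\hat\theta-\theta^*\|\le1/4$ with probability at least $2/3$.

## 3 Three ways to reach the TD solution

We first record what the standard approaches cost in these units. Recall that a ball of constant radius in $\mathbb R^n$ has an $h$-net with $2^{O(n\log(1/h))}$ points.

**Proposition 3.1** (Upper bounds). *There is an accurate learner of size $O(nH\log H)$, and an accurate learner with a single loss and size $O(n^2\log(nH))$. The same accuracy is reached by one min–max problem over parameter sets with $O(n\log H)$ bits.*

*Proof.* For fitted value iteration, start at $\theta_0=0$. Let $\theta_{t+1}$ minimize

$$n\,\mathbb E\big[(r+\gamma\theta_t^\top\phi'-\theta^\top\phi)^2\big]=\|\theta-(b+\gamma B\theta_t)\|^2+\text{const}$$

over a $1/(8H)$-net of the ball of radius 3. By induction, $\|\theta_t-\theta^*\|\le\gamma^t+1/8$, so $\lceil3H\rceil$ fits suffice.

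For a single loss, fit all entries of $A$ and $b$ by squared loss on a grid of mesh $1/(20nH)$ in $[-2,2]$. Then solve the fitted system, as LSTD does (Bradtke & Barto 1996). The errors in $A$ and $b$ have norm at most $1/(20H)$, so the error in $\theta$ is below $1/4$.

For the min–max problem, use the GTD objective

$$\min_\theta\max_u\ \mathbb E\big[n\,\delta\,\phi^\top u-\tfrac12\|u\|^2\big].\tag{2}$$

Let $\theta$ and $u$ range over $h$-nets of the balls of radii 1 and 4, with $h=1/(10H)$. The inner maximum lies between $\frac12\|b-A\theta\|^2-\frac12h^2$ and $\frac12\|b-A\theta\|^2$. Some net point has residual at most $2h$. The chosen point therefore has residual at most $\sqrt5h$, and error at most $\sqrt5hH<1/4$. $\square$

The first two methods are loss-minimizing learners. The third is not, and it is the only one whose size per feature is logarithmic in the horizon.

## 4 The lower bound

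**Theorem 4.1** (Cost of loss minimization). *There is an absolute constant $c>0$ such that, for all $n\ge1$ and $H\ge2$, every accurate loss-minimizing learner, deterministic or randomized, has size at least*

$$c\,n\min\{n,\,H^{1/300}\}.$$

We use only one property of loss minimization. Expected losses are linear in the sample distribution, so the distributions that lead to a given leaf form a convex set, and different leaves give disjoint sets. We first prove that a partition into few convex sets cannot locate null vectors of certain matrices. We then embed these matrices in benign problems.

Throughout this section, $m$ is an integer larger than a suitable absolute constant, $J\ge1$ is an arbitrary integer, and $O(\cdot)$ hides absolute constants. We work with tuples of $J$ matrices, called *blocks*. Products of tuples are taken block by block. The singular values of a tuple are those of all its blocks together. The norms $\|\cdot\|$ and $\|\cdot\|_1$, and the inner product, are taken over all entries. Set

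$$\bar m=2^{14}m,\quad \zeta=m^{-6},\quad \eta=m^{-46},\quad \tau=m^{-60},\quad \varepsilon=m^{-111},\quad D=Jm^3.$$

### 4.1 Convex partitions and null vectors

An *array* is a tuple $z=(F_j,G_j,Z_j)_{j\le J}$ with

$$F_j\in\mathbb R^{m\times\bar m},\qquad G_j\in\mathbb R^{\bar m\times(m+1)},\qquad Z_j\in\mathbb R^{m\times(m+1)}.$$

The space of arrays has dimension $d=O(Jm^2)$, so $d/D=O(1/m)$.

We study arrays near the surface $Z=FG$. For a *base point* $\xi=(F^0,G^0)$, define tangential and normal coordinates

$$T_\xi(z)=(F-F^0,\ G-G^0),\qquad Y_\xi(z)=Z-F^0G-FG^0+F^0G^0.$$

For fixed $\xi$, this is an affine change of coordinates.

Draw $\xi$ and a tuple $X$ of $m\times(m+1)$ matrices with standard Gaussian entries. Draw $g=(g^F,g^G)$ and $h$, shaped like $\xi$ and $X$, with entries of density $\frac12e^{-|t|}$. All entries are independent. Define the random array $z$ by

$$T_\xi(z)=\tau g,\qquad Y_\xi(z)=\varepsilon(X+\zeta h).\tag{3}$$

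Then

$$S:=Z-FG=\varepsilon(X+\zeta h)-\tau^2g^Fg^G,\tag{4}$$

so $S/\varepsilon$ is typically close to $X$.

**Theorem 4.2** (Convex partitions). *Partition the space of arrays into at most $m^{Jm^2}$ convex Borel cells $C_w$. Label each cell with unit vectors $c_{w,1},\dots,c_{w,J}\in\mathbb R^{m+1}$. Let $w$ index the cell containing the random array (3), and call block $j$ solved if $\|X_jc_{w,j}\|\le m^{-3}$. Then the probability that at least $J/2$ blocks are solved is $O(1/m)$.*

The idea is as follows. The surface $Z=FG$ is saddle-shaped in every normal direction. A convex set can therefore have a boundary tangent to it only at a thin set of base points, and the set is thinner when the normal has higher rank. At a random base point, each nearby cell consequently depends on most blocks of $X$ through only a few rows and columns.

Suppose that such a cell knows an approximate null vector with residual $x$. We show that a fraction of order $x$ of the cell then has a second one. Among all matrices this fraction is only $O(m^2x^2)$, which is a contradiction because the cells are disjoint.

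We need two definitions. A cell $C$ is *near* $\xi$ if it contains an array $z'$ with

$$\|T_\xi(z')\|\le\tau\sqrt D,\qquad\|Y_\xi(z')\|_1\le\varepsilon D.\tag{5}$$

By Markov's inequality, for every $\xi$ the random array itself satisfies (5) with probability $1-O(1/m)$.

A *wall* of $C$ at $\xi$ is a tuple $\Xi$, shaped like $X$ and with entries in $[-1,1]$, such that

$$\langle\Xi,Y_\xi(z')\rangle\le2\varepsilon D+(\varepsilon/\tau)\|T_\xi(z')\|_1\qquad\text{for all }z'\in C.\tag{6}$$

The walls of $C$ at $\xi$ form a convex set containing zero.

**Lemma 4.3** (Gradients are walls). *Fix $\xi$ and a cell $C_w$ of positive volume. Let*

$$\rho_w(X)=\Pr\{z\in C_w\mid\xi,X\},\qquad\Xi_w(X)=-\zeta\nabla\log\rho_w(X).$$

*The entries of $\Xi_w(X)$ lie in $[-1,1]$. If $\|X\|_1\le D$, then $\Xi_w(X)$ is a wall of $C_w$ at $\xi$.*

*Proof.* The function $\rho_w$ is positive, and it is the convolution of a bounded nonnegative function with the density of $\zeta h$. Each weak partial derivative of this density is bounded in modulus by $1/\zeta$ times the density. Thus $\rho_w$ is continuously differentiable, and the bound on the entries follows.

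Let $z'\in C_w$ have coordinates $(T',Y')$, and let $0<t<1$. If $(X,g,h)$ produces an array $z\in C_w$, then

$$\big((1-t)X+tY'/\varepsilon,\ \ (1-t)g+tT'/\tau,\ \ (1-t)h\big)$$

produces $(1-t)z+tz'$, which lies in $C_w$ by convexity. The map on $(g,h)$ has Jacobian $(1-t)^d$, and it increases the $\ell_1$ norm by at most $t\|T'\|_1/\tau$. Hence

$$\rho_w\big((1-t)X+tY'/\varepsilon\big)\ge(1-t)^d\,e^{-t\|T'\|_1/\tau}\,\rho_w(X).$$

Taking logarithms and differentiating at $t=0$ gives

$$\langle\Xi_w(X),Y'\rangle\le\varepsilon\langle\Xi_w(X),X\rangle+\varepsilon\zeta\big(d+\|T'\|_1/\tau\big).$$

This implies (6) when $\|X\|_1\le D$. $\square$

**Lemma 4.4** (Walls have low rank). *Outside a set of base points of probability $O(1/m)$, every wall of every cell near $\xi$ has at most $k=Jm/128$ singular values larger than $\eta$.*

*Proof.* Discard the base points with $\|\xi\|^2>D$, which have probability $O(1/m)$.

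Consider the tuples $\hat\Xi$ whose entries are multiples of $\tau$ in $[-1,1]$. There are at most $m^{122Jm^2}$ of them. A wall with more than $k$ singular values above $\eta$ is entrywise within $\tau$ of some $\hat\Xi$ with more than $k$ singular values above $\eta/2$.

Fix such a $\hat\Xi$ and a cell $C$. Let $\mathcal B$ be the set of remaining base points at which $C$ is near and has a wall entrywise within $\tau$ of $\hat\Xi$. Take $\xi,\xi'\in\mathcal B$, and write $\xi'-\xi=(\Delta_F,\Delta_G)$. Let $\Xi$ be such a wall at $\xi$. Let $z'\in C$ satisfy (5) at $\xi'$, and write $T_{\xi'}(z')=(t_F,t_G)$. Expanding the definitions gives

$$Y_\xi(z')=Y_{\xi'}(z')+\Delta_F\Delta_G+\Delta_Ft_G+t_F\Delta_G.$$

For tuples of these shapes, $\|FG\|_1\le2m\|F\|\|G\|$. Therefore

$$\|\Delta_Ft_G\|_1+\|t_F\Delta_G\|_1\le8m\tau D,\qquad\|\Delta_F\Delta_G\|_1\le8mD.$$

Also $\|T_\xi(z')\|_1\le3\sqrt{dD}\le3D$. Applying (6), and then replacing $\Xi$ by $\hat\Xi$, we obtain

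$$\langle\hat\Xi,\Delta_F\Delta_G\rangle\le(3\varepsilon+3\varepsilon/\tau+16m\tau)D\le4m^{-51}D.\tag{7}$$

This holds for all pairs of points in $\mathcal B$, and hence for all pairs in its closure.

Let $(a_i,b_i)$ be the pairs of singular vectors of $\hat\Xi$ with singular values $\sigma_i>\eta/2$. Consider displacements of the form

$$\Delta_F=\sum_ia_it_i^\top,\qquad\Delta_G=\sum_it_ib_i^\top,\qquad t_i\in\mathbb R^{\bar m},$$

with each term placed in the block to which it belongs. They form a subspace of dimension $k'\ge k\bar m=128Jm^2$. On this subspace, the left side of (7) equals $\sum_i\sigma_i\|t_i\|^2$, which is at least $(\eta/4)\|\xi'-\xi\|^2$.

Every section of the closure of $\mathcal B$ parallel to this subspace therefore has squared diameter at most $16Jm^{-2}$. A ball of radius $R$ in $\mathbb R^{k'}$ has standard Gaussian measure at most $(eR^2/k')^{k'/2}$, by the usual bound on its volume. Fubini's theorem shows that the closure of $\mathcal B$ has probability at most $m^{-k'}\le m^{-128Jm^2}$.

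There are at most $m^{123Jm^2}$ pairs $(C,\hat\Xi)$, so a union bound finishes the proof. $\square$

Different walls of the same cell might have different singular vectors. The next lemma uses convexity of the set of walls to find common ones. Given subspaces $\mathcal L_j\subseteq\mathbb R^m$ and $\mathcal R_j\subseteq\mathbb R^{m+1}$, write

$$\Pi_j(M)=P_{\mathcal L_j^\perp}\,M\,P_{\mathcal R_j^\perp},$$

where $P$ denotes orthogonal projection.

**Lemma 4.5** (Common rows and columns). *Let $\mathcal W$ be a convex set of tuples with entries in $[-1,1]$, each with at most $k$ singular values larger than $\eta$. Let $\Xi$ be a random element of $\mathcal W$. Then there are nonrandom subspaces such that*

$$\sum_j(\dim\mathcal L_j+\dim\mathcal R_j)\le16k,\qquad\sum_j\mathbb E\|\Pi_j(\Xi_j)\|=O(Jm^{-10}).$$

*Proof.* Let $q=1/\eta$ and $\lambda=16\sqrt\eta$. Draw independent copies $\Xi^1,\dots,\Xi^q$ of $\Xi$, and independent standard complex Gaussians $\omega_1,\dots,\omega_q$. Put

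$$B_i=q^{-1/2}\,\Xi^i,\qquad\Psi=\sum_i\omega_iB_i.$$

Fix one block, omit its index, and condition on the $B_i$. Define

$$L=\lambda^2(\lambda^2I+\Psi\Psi^*)^{-1},\qquad R=\lambda^2(\lambda^2I+\Psi^*\Psi)^{-1},\qquad f_i=\operatorname{tr}(RB_i^*\Psi).$$

The Wirtinger derivative of $R$ is $\partial R/\partial\omega_i=-\lambda^{-2}R\Psi^*B_iR$. Since $I-\lambda^{-2}\Psi R\Psi^*=L$, it follows that

$$\partial f_i/\partial\omega_i=\operatorname{tr}(LB_iRB_i^*).$$

Gaussian integration by parts states that $\mathbb E[\partial f_i/\partial\omega_i]=\mathbb E[\bar\omega_if_i]$. Summing over $i$ gives

$$\mathbb E\sum_i\operatorname{tr}(LB_iRB_i^*)=\mathbb E\operatorname{tr}(R\Psi^*\Psi)\le\lambda^2m.\tag{8}$$

Now regard $\Xi_j$ as a vector. Let $\Sigma_j$ be its second-moment matrix, and let $\hat\Sigma_j$ be the empirical version from the $q$ copies. Since $\|\Xi_j\|^2\le2m^2$, we have $\mathbb E\|\hat\Sigma_j-\Sigma_j\|\le2m^2/\sqrt q$.

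Apply Markov's inequality three times, each with failure probability at most $1/4$. There is then a draw for which

$$q^{-1/2}\sum_i|\omega_i|\le4\sqrt q,\qquad\sum_j\|\hat\Sigma_j-\Sigma_j\|\le\frac{8Jm^2}{\sqrt q},\qquad\sum_{j,i}\operatorname{tr}(L_jB_{i,j}R_jB_{i,j}^*)\le4\lambda^2mJ.$$

Fix this draw. Split the real and imaginary parts of the $\omega_i$ by sign. This writes $\Psi$ as a combination of four elements of $\mathcal W$, with coefficients of modulus at most $4\sqrt q$. Each element is a tuple of total rank at most $k$ plus a tuple of operator norm at most $\eta$. Thus $\Psi$ has at most $4k$ singular values above $16\sqrt q\,\eta=\lambda$.

Let $\mathcal L_j$ and $\mathcal R_j$ be spanned by the real and imaginary parts of the corresponding left and right singular vectors in block $j$. Their dimensions sum to at most $16k$. Moreover, $P_{\mathcal L_j^\perp}\preceq2L_j$ and $P_{\mathcal R_j^\perp}\preceq2R_j$. Hence

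$$\sum_j\frac1q\sum_i\|\Pi_j(\Xi_j^i)\|^2\le16\lambda^2mJ.$$

As a linear operator, $\Pi_j$ has Frobenius norm at most $2m$. Passing from $\hat\Sigma_j$ to $\Sigma_j$ therefore gives

$$\sum_j\mathbb E\|\Pi_j(\Xi_j)\|^2\le16\lambda^2mJ+16Jm^3/\sqrt q=O(Jm^{-20}).$$

The Cauchy–Schwarz inequality completes the proof. $\square$

We also use the Gaussian $L_1$ Poincaré inequality (Pisier 1986). If $f$ is Lipschitz and $X$ is standard Gaussian in any dimension, then

$$\mathbb E|f(X)-\mathbb Ef(X)|\le2\,\mathbb E\|\nabla f(X)\|.\tag{9}$$

*Proof of Theorem 4.2.* Fix a base point satisfying the conclusion of Lemma 4.4. With probability $1-O(1/m)$, the random array falls in a cell that is near $\xi$ and has positive volume. All sums over $w$ below range over these cells. Because they are disjoint, $\sum_w\rho_w\le1$.

*Choice of subspaces.* For each $w$, apply Lemma 4.5 to

$$\Xi_w(X)\,\mathbf 1\{\|X\|_1\le D\},$$

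under the law of $X$ conditional on $z\in C_w$. Lemmas 4.3 and 4.4 verify its hypotheses. Enlarge each $\mathcal R_j$ to contain $c_{w,j}$, and denote the resulting projection by $\Pi_{w,j}$.

Call block $j$ *free* for $w$ if now $\dim\mathcal L_j+\dim\mathcal R_j<m$. At most $16k/(m-1)\le J/4$ blocks are not free.

Let $\bar\rho_{w,j}$ be the average of $\rho_w$ over the Gaussian component $\Pi_{w,j}(X_j)$, with the rest of $X$ held fixed. By (9),

$$\mathbb E|\rho_w-\bar\rho_{w,j}|\le\frac2\zeta\,\mathbb E\big[\rho_w(X)\,\|\Pi_{w,j}(\Xi_w(X)_j)\|\big].$$

An exponential moment bound gives $\Pr\{\|X\|_1>D\}\le e^{-D}4^{Jm(m+1)}\le e^{-m}$. Together with Lemma 4.5, this yields

$$\sum_{w,j}\mathbb E|\rho_w-\bar\rho_{w,j}|\le\frac2\zeta\big(O(Jm^{-10})+2mJe^{-m}\big)=O(Jm^{-4}).\tag{10}$$

*A second null vector is rare overall.* Put $x=m^{-3}$. Let $\mathcal E_j$ be the event that the $m$th singular value of $X_j$ is at most $2x$. On this event, some row of $X_j$ lies within $2x\sqrt m$ of the span of the other rows. For each row, the squared distance is chi-squared with two degrees of freedom. Thus

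$$\Pr(\mathcal E_j)\le2m^2x^2.\tag{11}$$

*A second null vector is much more likely in a free, solved block.* Let $j$ be free for $w$, and condition on all of $X$ except $\Pi_{w,j}(X_j)$. This fixes the restriction of $X_j$ to $\mathcal R_j$. It therefore determines whether the event

$$\mathcal S_{w,j}=\{\|X_jc_{w,j}\|\le x\}$$

holds. Suppose that it does.

Since the block is free, there is a unit vector $a$ orthogonal to both $\mathcal L_j$ and $X_j\mathcal R_j$. Then $a^\top X_j=a^\top\Pi_{w,j}(X_j)$. This row is standard Gaussian in $\mathcal R_j^\perp$ and is independent of $(I-aa^\top)X_j$.

Condition on the latter matrix as well. Its kernel has dimension at least two, so it contains a unit vector $c'$ orthogonal to $c_{w,j}$. Now $\|X_jc'\|=|a^\top X_jc'|$ is the modulus of a centered Gaussian of variance at most one. It is at most $x$ with probability at least $x/2$. In that case $X_j$ has operator norm at most $2x$ on the plane spanned by $c_{w,j}$ and $c'$, so $\mathcal E_j$ occurs.

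It follows that

$$\mathbb E[\rho_w\mathbf 1_{\mathcal S_{w,j}}]=\mathbb E[\bar\rho_{w,j}\mathbf 1_{\mathcal S_{w,j}}]\le\frac2x\,\mathbb E[\bar\rho_{w,j}\mathbf 1_{\mathcal E_j}]\le\frac2x\Big(\mathbb E[\rho_w\mathbf 1_{\mathcal E_j}]+\mathbb E|\rho_w-\bar\rho_{w,j}|\Big).$$

*Summation.* Sum this inequality over $w$ and the blocks free for $w$. By $\sum_w\rho_w\le1$, (10) and (11), the expected number of free, solved blocks is at most

$$\frac2x\big(2Jm^2x^2+O(Jm^{-4})\big)=O(J/m).$$

If $J/2$ blocks are solved, then at least $J/4$ of them are free. By Markov's inequality, this has probability $O(1/m)$. Adding the probabilities of the discarded base points and cells proves the theorem. $\square$

### 4.2 Embedding in benign problems

Put $\bar n=2(m+\bar m)+1$, and suppose that $n\ge\bar n$. Split the coordinates of $\mathbb R^n$ into $J=\lfloor n/\bar n\rfloor$ groups of sizes $n_j\in[\bar n,2\bar n)$. Let $\mathcal K$ be the set of skew-symmetric matrices that are block diagonal for these groups and have entries in $[-1,1]$. Put $\nu=m^{-130}$.

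**Lemma 4.6** (Embedding). *Suppose that $H\ge m^{300}$. There are numbers $\nu_j\in(0,\nu]$ and an affine map $(K,y)\mapsto p_{K,y}$, from $\mathcal K\times\mathbb R^n$ to signed measures on a fixed finite set of samples, with the following property. Whenever the solution of*

$$(\nu_jI-K_j)\theta_j=y_j,\qquad j=1,\dots,J,\tag{12}$$

*has norm at most one, $p_{K,y}$ is the sample distribution of a benign problem whose TD solution is $\theta$.*

*Proof.* We construct a chain on a union of spheres and then discretize it without losing linearity.

*A chain of small rotations.* Let $\Omega$ be the union of the unit spheres of the coordinate groups. Give sphere $j$ mass $n_j/n$, spread uniformly. This measure has mean zero and covariance $I/n$.

From a point on sphere $j$, choose an ordered pair $(i,i')$ of distinct coordinates of that group with probability

$$\frac{1+K_{ii'}}{n_j(n_j-1)}.$$

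Rotate the point in the corresponding plane, from $e_i$ toward $e_{i'}$, through the angle $\alpha=H^{-1/2}$. This step preserves the measure, and its kernel is affine in $K$. The expected next point is $R_K$ times the current point, where $R_K$ is block diagonal with

$$(R_K)_j^\top=\Big(1-\frac{2(1-\cos\alpha)}{n_j}\Big)I+\frac{2\sin\alpha}{n_j(n_j-1)}K_j.$$

*Discretization.* Cut $\Omega$ into finitely many pieces of positive mass and small diameter. These are the states, and $\mu(s)$ is the mass of piece $s$. Let $\phi(s)$ be its barycenter, multiplied by the positive definite matrix that restores covariance $I/n$. The features have mean zero. As the diameters tend to zero, $\phi(s)$ approaches every point of its piece uniformly.

Let $P_K^0$ be the kernel that draws a point from the current piece, rotates it as above, and returns the piece in which it lands. It is affine in $K$ and preserves $\mu$. Its drift error

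$$e_K(s)=\sum_{s'}P_K^0(s,s')\phi(s')-R_K\phi(s)$$

is affine in $K$, has $\mu$-mean zero, and tends to zero uniformly with the diameters. Define

$$P_K(s,s')=\gamma P_K^0(s,s')+\mu(s')\big(1-\gamma-\gamma n\,e_K(s)^\top\phi(s')\big).$$

For sufficiently small pieces, $\|\phi(s)\|\le2$ and all entries of $P_K$ are positive for every $K\in\mathcal K$. The rows sum to one because $\phi$ has mean zero. The distribution $\mu$ is stationary because $e_K$ has mean zero. Finally, the correction cancels the drift error exactly:

$$\sum_{s'}P_K(s,s')\phi(s')=\gamma R_K\phi(s).$$

*Rewards.* With probability $1/2$, move according to $P_K$ and give reward zero. Otherwise, stay in place and give a reward $\pm1$ with mean $2\beta^\top\phi(s)$. The stationary law of $(s,r,s')$ is jointly affine in $(K,\beta)$, and it is a probability distribution when $\|\beta\|\le1/4$.

We have $\mathbb E[r\mid s]=\beta^\top\phi(s)$ and $\mathbb E[\phi'\mid s]=\frac12(I+\gamma R_K)\phi(s)$. Equation (1) thus becomes

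$$\Big(I-\frac\gamma2(I+\gamma R_K^\top)\Big)\theta=\beta.$$

In block $j$ this reads $(u_jI-v_jK_j)\theta_j=\beta_j$, where

$$\frac1H\le u_j\le\frac2H,\qquad v_j=\frac{\gamma^2\sin\alpha}{n_j(n_j-1)}\ge\frac1{2n_j^2\sqrt H}.$$

Set $\beta_j=v_jy_j$ and $\nu_j=u_j/v_j$. Then $\nu_j=O(m^2/\sqrt H)\le\nu$. If $\|\theta\|\le1$, then $\|\beta\|\le2/H+1/\sqrt H\le1/4$, and the problem is benign. $\square$

###  4.3 Proof of Theorem 4.1

Suppose that an accurate learner has at most $N$ leaves.

*Small parameters.* Consider the chain that jumps uniformly among the states with features $\pm e_i$ and pays reward $\theta^\top\phi(s)$. For each $\theta$ in the unit ball, this problem is benign and has solution $\theta$. Averaging over a uniform $\theta$ gives $N4^{-n}\ge2/3$. Hence $\log_2N\ge n$.

Now set

$$m=\big\lfloor\min\{H^{1/300},\ n/2^{16}\}\big\rfloor.$$

The bound just proved covers all cases in which $m$ is below an absolute constant. Otherwise Lemma 4.6 applies, and $Jm^2=\Omega(nm)$. It suffices to prove that $\log N=\Omega(Jm^2)$.

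*From losses to convex cells.* Under $p_{K,y}$, every expected loss is affine in $(K,y)$. Each tree therefore partitions $\mathcal K\times\mathbb R^n$ into at most $N$ convex cells, each defined by finitely many strict or weak affine inequalities.

*Increasing the accuracy.* Run a constant number of independent copies of the learner. Return a point within $1/4$ of more than half of their outputs, or zero if there is no such point. By Hoeffding's inequality, the error is at most $1/2$ except with probability $p_0$, where $p_0$ can be any small constant. The cells of the combined procedure are intersections of convex cells.

Let $\mathsf A_K$ denote the matrix of the system (12). Start from $\theta^{(0)}=0$. In round $t=0,1,\dots$, apply the combined procedure, with fresh randomness, to

$$\big(K,\ 2^t(y-\mathsf A_K\theta^{(t)})\big).$$

Add $2^{-t}$ times its output to $\theta^{(t)}$ to obtain $\theta^{(t+1)}$. Given the earlier outputs, the new input is affine in $(K,y)$, so the cells remain convex. If the current error is at most $2^{-t}$, the new input is benign. A successful round then leaves error at most $2^{-t-1}$.

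Use $\lceil131\log_2m\rceil$ rounds, and choose $p_0$ so that all of them succeed with probability at least $m^{-1/2}$. We obtain a random convex partition with $N^{O(\log m)}$ cells. Whenever (12) has a solution of norm at most one, the output has error at most $\nu/m$ with probability at least $m^{-1/2}$.

*From arrays to linear systems.* For an array $z$, define

$$M_j=\begin{pmatrix}I_{\bar m}&G_j\\F_j&Z_j\end{pmatrix},\qquad K_j=m^{-5}\begin{pmatrix}0&M_j\\-M_j^\top&0\end{pmatrix}.$$

Pad $K_j$ with zeros to size $n_j$, and clip its entries to $[-1,1]$. The map $z\mapsto K$ is affine on each of $3^d$ convex regions that partition the space of arrays.

Let $e$ be the coordinate vector corresponding to the last column of $M_j$, and take $y_j=\nu_je/\sqrt J$. The solution of (12), multiplied by $\sqrt J$, has blocks

$$\vartheta_j=\nu_j(\nu_jI-K_j)^{-1}e.$$

Skew-symmetry gives

$$\|\vartheta_j\|\le1,\qquad\|K_j\vartheta_j\|\le2\nu,\qquad v^\top\vartheta_j=v^\top e\ \text{ for all }v\in\ker K_j.\tag{13}$$

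In particular, the solution of (12) has norm at most one. Pulling the cells back, we obtain a random partition of the space of arrays into at most

$$3^dN^{O(\log m)}\tag{14}$$

convex cells. Let $\hat\vartheta$ be the output multiplied by $\sqrt J$. For every array, with probability at least $m^{-1/2}$, all but at most $J/m^2$ blocks satisfy

$$\|\hat\vartheta_j-\vartheta_j\|\le\nu.\tag{15}$$

Let $(x_1,x_2)\in\mathbb R^{\bar m}\times\mathbb R^{m+1}$ be the coordinates of $\hat\vartheta_j$ corresponding to the columns of $M_j$. Label the cell with $c_{w,j}=x_2/\|x_2\|$, or with any unit vector if $x_2=0$.

*These labels solve most blocks.* Draw $z$ as in (3). Call block $j$ *typical* if both of the following hold:

- the $j$th blocks of $\xi$, $X$, $g$ and $h$ have norm at most $m^2$;
- $S_j$ has a unit null vector $c_0$ whose last coordinate has modulus at least $m^{-2}$.

The first condition fails with probability $O(m^{-2})$. By (4), its bounds on $g$ and $h$ imply

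$$\|S_j/\varepsilon-X_j\|\le2m^{-4}.\tag{16}$$

Given such $g$ and $h$, the law of $S_j/\varepsilon$ is within $O(m^{-4})$ of the standard Gaussian law in total variation. The null direction of a standard Gaussian matrix is uniform, so the second condition fails with probability $O(m^{-3/2})$. By Markov's inequality, at least $3J/4$ blocks are typical with probability $1-O(1/m)$.

In a typical block, $\|F_j\|,\|G_j\|\le2m^2$ and $\|M_j\|\le m^5$. No clipping occurs, and $K_j$ has operator norm at most one. The vector $(-G_jc_0,c_0)$ lies in the kernel of $M_j$ and has norm at most $3m^2$. If (15) also holds, then (13) gives

$$\|M_j(x_1,x_2)\|\le3m^5\nu,\qquad\|(x_1,x_2)\|\ge m^{-4}/3-\nu.$$

Since $\|(x_1,x_2)\|\le\|x_1+G_jx_2\|+3m^2\|x_2\|$, we have $\|x_2\|\ge m^{-7}$. Moreover,

$$\|S_jx_2\|=\|(F_jx_1+Z_jx_2)-F_j(x_1+G_jx_2)\|\le9m^7\nu.$$

Combining these bounds with (16),

$$\|X_jc_{w,j}\|\le2m^{-4}+9m^{14}\nu/\varepsilon\le m^{-3}.$$

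Thus at least $J/2$ blocks are solved with probability at least $m^{-1/2}-O(1/m)$. Some realization of the partition does at least this well. For large $m$, Theorem 4.2 forces (14) to exceed $m^{Jm^2}$. Since $d=O(Jm^2)$, taking logarithms gives $\log N=\Omega(Jm^2)$. $\square$

## 5 Extensions to real parameters, off-policy data, and linear queries

Counting bits lets us avoid all regularity assumptions. The result also applies to real parameters, provided that the loss tolerates some optimization error.

**Corollary 5.1** (Real parameters). *Let $\ell(w;\phi,r,\phi')$ be $L$-Lipschitz in $w$ on the unit ball of $\mathbb R^p$, and let $\psi$ be any map from this ball to $\mathbb R^n$. Suppose that for some $\epsilon_0>0$, on every benign problem, every $w$ whose expected loss is within $\epsilon_0$ of the minimum satisfies $\|\psi(w)-\theta^*\|\le1/4$. Then*

$$p\log_2(1+2L/\epsilon_0)\ge c\,n\min\{n,H^{1/300}\}.$$

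*Proof.* Restrict $w$ to an $(\epsilon_0/L)$-net with at most $(1+2L/\epsilon_0)^p$ points. Minimizing over the net is an accurate learner. $\square$

With $p=O(n)$ real parameters, the tolerance $\epsilon_0/L$ must therefore decrease exponentially in $\min\{n,H^{1/300}\}$.

Off-policy, the horizon need not be long. Its role is taken by the conditioning of $A$.

**Corollary 5.2** (Off-policy data at any discount). *Fix $\gamma\in(0,1)$ and $\kappa\ge2$. Consider finite problems with an arbitrary state distribution such that*

$$\mathbb E[\phi\phi^\top]=I/n,\quad\|\phi\|\le2,\quad\|\phi'\|\le2/\gamma,\quad|r|\le1,\quad\|\theta^*\|\le1,$$

*and the singular values of $A$ lie in $[1/\kappa,2]$. A loss-minimizing learner that has error at most $1/4$ with probability at least $2/3$ on all of them has size at least $c\,n\min\{n,\kappa^{1/300}\}$.*

*Proof.* Take a benign problem with discount $\tilde\gamma=1-1/\kappa$. Redirect each transition to an absorbing copy of its successor, with features $(\tilde\gamma/\gamma)\phi'$, and keep the original state distribution. At discount $\gamma$, the new problem has the same $A$ and $b$. Composing every loss with this change of samples gives an accurate learner for discount $\tilde\gamma$ with the same size. $\square$

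Finally, the theorem has a consequence that does not mention reinforcement learning.

**Corollary 5.3** (Linear threshold queries). *Let $\kappa\ge2$. Suppose that a randomized algorithm adaptively asks whether affine functions of $(A,b)$ are nonnegative. Suppose also that it finds $A^{-1}b$ to within $1/4$, with probability at least $2/3$, whenever $\|A^{-1}b\|\le1$ and the singular values of $A$ lie in $[1/\kappa,2]$. Then it makes at least $c\,n\min\{n,\kappa^{1/300}\}$ queries in the worst case.*

*Proof.* By (1), an affine function of $(A,b)$ is the expectation of some function $f$ of a sample. A query is then a node with two children, whose losses are $0$ and $f$. $\square$

## 6 Related work

Earlier negative results about losses for value prediction concern particular updates or objectives. Barnard (1993) treated the TD update. Baird (1995) introduced residual gradients and identified their need for two independent successors. Sutton, Szepesvári and Maei (2008) observed that even two successors need not lead residual gradients to the TD solution. Sutton and Barto (2018, Chapter 11) showed that the Bellman error cannot in general be determined from features and rewards. These results leave other losses and auxiliary parameters available. We know of no published superlinear lower bound that covers arbitrary losses.

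The known positive results change the problem or the form of the objective. Ollivier (2018) proved that TD is gradient descent for reversible chains, whereas our chains are driven by rotations. Antos, Szepesvári and Munos (2008) remove the bias of the squared TD error with an inner maximization, as does (2). Qian and Zhang (2023) estimate the two factors in the GTD gradient from well-separated samples. With two independent transitions, $\|b-A\theta\|^2$ is itself an expected loss, so the restriction to single transitions in Theorem 4.1 cannot be dropped.

The number of parameters needed to obtain a statistic from a loss is studied as *elicitation complexity* (Lambert, Pennock & Shoham 2008; Frongillo & Kash 2021). The convexity property from which we start is due to Osband (1985). Elicitation complexity concerns exact recovery and requires a restricted class of intermediate statistics. Convexity of level sets gives no obstruction here, because the problems with a given TD solution already form a convex set. Our argument uses the further fact that all the cells must fit together without overlapping.

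Several ideas in the proof have antecedents elsewhere. Braverman et al. (2020) prove matrix–vector query lower bounds for regression by exploiting the randomness left in the unqueried part of a matrix, which we also do in the proof of Theorem 4.2. Reducing general cells to a few rows and columns resembles the inner-product lifting theorem of Göös et al. (2016), with convex sets in place of rectangles. The use of disjointness follows the spirit of the partition bound of Jain and Klauck (2010). Lemma 4.4 is a quantitative form of the fact that monotone sets are thin (Minty 1962). Lemma 4.5 is an approximate version of the structure of bounded-rank matrix spaces (Flanders 1962).

Statistical lower bounds for off-policy evaluation (Wang, Foster & Kakade 2020) and memory–sample tradeoffs for regression (Sharan, Sidford & Valiant 2019) concern different resources. They limit what can be done with a given number of samples. Our bound holds when expectations are available exactly.

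## 7 Conclusion

On benign problems, the number of bits per feature needed to learn values by minimizing single-transition losses lies between $\Omega(\min\{n,H^{1/300}\})$ and $O(\min\{n,H\}\log(nH))$. The GTD objective needs $O(\log H)$. No choice of loss, auxiliary weights or sequence of frozen targets closes this gap.

We have not optimized the exponent or the constants, and the bound is not numerically informative at practical horizons. Finding the correct exponent remains open. The theorem also does not cover losses on longer trajectories, or methods whose answer depends on the path of an optimizer rather than on a global minimum. Within the ordinary recipe of minimizing an expected loss on single examples, it shows that the compactness of TD and GTD cannot be matched.
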